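# Sharp Thresholds for Detecting a Planted Order-Preserving Submatrix

Claude

*Autonomous unpublished manuscript*

We determine how many columns an order-preserving submatrix (OPSM) with $k$ rows must have in order to be detectable when it is planted in an $m\times n$ matrix with independent uniform entries. We assume that $n\le m\le n^{O(1)}$. The threshold is $(48n^2\log m)^{1/5}$ for two rows, $(12\sqrt3\,\pi n/\log n)^{1/3}$ for three rows, and $\lambda_kn^{1/k}$ for each fixed $k\ge4$, where the constants $\lambda_k$ are defined implicitly and tend to $e$. We also give an explicit equation for the threshold when $k\to\infty$ and $k\le m^{1/2-\delta}$. All of these thresholds are sharp to a factor $1+o(1)$. For fixed $k$, a polynomial-time counting algorithm attains the threshold. It identifies the planted rows at widths smaller than those of the OPSMs that unrelated rows contain by chance.

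Key words: biclustering; order-preserving submatrix; statistical significance; planted models; directed polymers

---

## 1 Introduction

Consider a data matrix $A=(a_{ij})_{m\times n}$ whose rows are features, such as genes, and whose columns are samples. Ben-Dor et al. [3] proposed searching such data for features that rank some of the samples in the same way.

**Definition 1** *A set $F$ of $k$ rows and a sequence $S=(s_1,\dots,s_\ell)$ of distinct columns form a $k\times\ell$ order-preserving submatrix (OPSM) if $a_{is_1}<\dots<a_{is_\ell}$ for every $i\in F$. We call $\ell$ its width.*

Trapp and Prokopyev [16] developed integer programming methods for finding a largest OPSM. Following [3], they evaluate these methods in two ways: by recovering patterns planted in random matrices, and by a union bound on the probability that a pattern of the reported size occurs by chance. Both evaluations raise the question of when a planted pattern can be told apart from noise at all. We study this question in their generative model, with the number of planted rows prescribed.

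**Definition 2** *Under the null law $P$, the entries of $A$ are independent and uniform on $[0,1]$. Under the planted law $Q$, we draw $A$ from $P$ and choose a $k$-set $F$ of rows and an $\ell$-sequence $S$ of distinct columns uniformly. In each row of $F$ we then rearrange the entries in the columns of $S$ so that they increase along $S$.*

Let $Z_F$ be the number of $\ell$-sequences that form an OPSM with $F$, and put

$$W_F=\frac{Z_F}{\mathbb E_PZ_F},\qquad M=\binom mk,\qquad L=\frac1M\sum_FW_F. \tag{1}$$

Then $L=dQ/dP$. Since $L$ depends only on the ranks within rows, it makes no difference whether ranks or values are observed. For known $k$ and $\ell$, the smallest possible sum of the two error probabilities of a test is $1-d_{TV}(P,Q)$.

Three benchmarks are available. For fixed $k$ and polynomial $m$, the union bound used in [3, 16] becomes small at $\ell\sim en^{1/k}$. Bollobás and Winkler [6] proved that the widest OPSM on $k$ given random rows has width $(c_k+o(1))n^{1/k}$ in probability, where $0<c_k<e$. The closest earlier work is that of Pinsky [13, 14], whose problem is the case $m=k=2$. He showed that $d_{TV}(P,Q)\to0$ when $\ell=o(n^{2/5})$, and that this fails when $\ell/n^{4/9}\to\infty$. For Gaussian submatrices with an elevated mean, sharp detection boundaries were found by Butucea and Ingster [7].

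Our proofs treat $W_F$ as the partition function of a directed polymer with $k-1$ transverse dimensions. The detection of hidden paths was studied by Arias-Castro et al. [2], and the relation between hidden paths and polymers is developed in the physics literature by Kim and Lamacraft [10] and McCulloch and Nahum [12]. We adapt the chaos expansion method of Alberts et al. [1], a multilinear statistic of Berger and Lacoin [4], conditioning on the planted path as in Birkner [5], and fractional moments as in Derrida et al. [9]. The constant for two rows comes from a theorem of Das and Tsai [8].

Section 2 states the results, and Section 3 develops the tools. Section 4 treats a fixed number of planted rows, and Section 5 a growing number.

## 2 Detection Thresholds

Throughout, $n\to\infty$ and $n\le m\le n^K$ for a constant $K$. Logarithms are natural, $C$ and $c$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

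**Theorem 1** *There are constants $\lambda_k>0$, $k\ge4$, depending only on $k$, with the following property. Let $k\ge2$ be fixed, or let $k\to\infty$ with $k\le m^{1/2-\delta}$ for a fixed $\delta>0$. For fixed $k$ define*

$$\ell^*=\begin{cases}(48\,n^2\log m)^{1/5},&k=2,\\[2pt] \left(12\sqrt3\,\pi\,n/\log n\right)^{1/3},&k=3,\\[2pt] \lambda_k\,n^{1/k},&k\ge4.\end{cases}$$

*For $k\to\infty$ let $\ell^*$ be the solution of*

$$\ell^*\log\frac{\ell^*}{e\,n^{1/k}}=\log\frac m{k^2}. \tag{2}$$

*Then for every fixed $\varepsilon\in(0,1)$:*

*(a) if $\ell\le(1-\varepsilon)\ell^*$, then $d_{TV}(P,Q)\to0$;*

*(b) if $(1+\varepsilon)\ell^*\le\ell\le n$, then $d_{TV}(P,Q)\to1$.*

Some restriction on $k$ is needed for the threshold to diverge. If $k\ge m^{1/2+\delta}$, Hoeffding's inequality shows that $\ell=2$ is already detectable, by counting the rows that support each pair of columns.

For fixed $k$ the threshold is attained by counting OPSMs.

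**Algorithm 1** *[Counting Algorithm]*

1. *For each $k$-set $F$ of rows, form the acyclic digraph on the columns that has an arc $(j,j')$ whenever $a_{ij}<a_{ij'}$ for all $i\in F$.*
2. *Compute the number $Z_F$ of its directed paths with $\ell$ nodes by dynamic programming.*
3. *If $\max_FW_F>M$, declare that a pattern is planted and return a maximizing $F$. Otherwise declare that none is planted.*

The digraph in Step 1 is the one in which Proposition 2 of [16] finds a longest path. For fixed $k$ the algorithm uses $O(m^k\ell n^2)$ comparisons and arithmetic operations on integers of polynomial length.

**Theorem 2** *(a) Let $k\ge2$ and $\varepsilon>0$ be fixed, and let $(1+\varepsilon)\ell^*\le\ell\le n$. Then both error probabilities of Algorithm 1 tend to zero. If also $\ell=O(\ell^*)$, then under $Q$ it returns the planted rows w.h.p.*

*(b) We have $\lambda_k<c_k$ for all $k\ge4$, and $\lambda_k\to e$ as $k\to\infty$.*

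Thus, for every fixed $k\ge2$, the planted rows can be identified at widths below the chance width $c_kn^{1/k}$. The gain is a power of $n$ for two rows, a power of $\log n$ for three rows, and a constant factor for more rows.

## 3 Auxiliary Testing Problems

For a testing problem $(P,Q)$ with likelihood ratio $W$, define

$$\Phi(t)=\min_{\text{tests}}\{t\,P(\text{reject})+Q(\text{accept})\}=\mathbb E_Q\min(1,t/W). \tag{3}$$

The minimum is attained by rejecting when $W>t$. Along a sequence of problems, $\Phi(t)\to0$ if and only if $W/t\to\infty$ in $Q$-probability, and $\Phi(t)\to1$ if and only if $W/t\to0$ in $Q$-probability. Randomized processing of the observation cannot decrease $\Phi$. Changing $Q$ by $\alpha$ in total variation changes $\Phi(t)$ by at most $\alpha$, and the same change in $P$ changes it by at most $t\alpha$.

### 3.1 Matrix, Poisson and Walk Problems

Fix $k$. A *chain* is a sequence of points of $\mathbb R^k$ that increases in every coordinate. The *random $\ell$-chain* has as its coordinates $k$ independent sorted samples of $\ell$ uniform variables on $[0,1]$. We use three problems.

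**Matrix problem.** We observe the columns of $k$ given rows. Under the null these are $n$ uniform points of $[0,1]^k$. Under the alternative they are $n-\ell$ uniform points together with a random $\ell$-chain. The likelihood ratio is $W_F$.

**Poisson problem.** We observe a Poisson process of intensity $\mu$ on $[0,1]^k$, to which the alternative adds a random $\ell$-chain. By the Mecke formula [11], the likelihood ratio is $W(\ell,\mu)=\mu^{-\ell}(\ell!)^kZ$, where $Z$ is the number of $\ell$-chains among the observed points.

**Walk problem.** Let $Y_0=0,Y_1,\dots$ be a random walk in $\mathbb R_+^k$ whose increments have independent exponential coordinates of mean one. We observe $Y_{\ell+1}$ and an independent Poisson process of intensity $\rho$ on $\mathbb R_+^k$. The alternative adds $Y_1,\dots,Y_\ell$ to this process. Given $Y_{\ell+1}$, this is the Poisson problem, rescaled to the box $[0,Y_{\ell+1}]$, with $\mu=\rho\operatorname{vol}[0,Y_{\ell+1}]$.

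Denote the corresponding functions (3) by $\Phi^{\rm mat}_{\ell,n}$, $\Phi^{\rm poi}_{\ell,\mu}$ and $\Phi^{\rm walk}_{\ell,\rho}$.

**Lemma 1** *These functions are nondecreasing in $n$, $\mu$ and $\rho$, respectively. If $\ell\to\infty$, $\ell=o(\sqrt n)$ and $t\le n^{O(1)}$, then there are $\rho_\pm=(1+o(1))n/\ell^k$ such that*

$$\Phi^{\rm walk}_{\ell,\rho_-}(t)-o(1)\le\Phi^{\rm mat}_{\ell,n}(t)\le\Phi^{\rm walk}_{\ell,\rho_+}(t)+o(1).$$

**Proof.** Monotonicity follows by adding independent background points.

Put $\mu_\pm=n\pm n^{2/3}$. Starting from the Poisson problem with intensity $\mu_-$, add uniform points until there are $n$ in total. Under either hypothesis this produces the matrix problem, except with probability $e^{-cn^{1/3}}$.

Starting from the matrix problem, add uniform points until their total is an independent Poisson variable of mean $\mu_+$. This produces the Poisson problem. The total variation error is at most $e^{-cn^{1/3}}$ under the null and $O(\ell/\sqrt n)$ under the alternative. Hence

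$$\Phi^{\rm poi}_{\ell,\mu_-}(t)-o(1)\le\Phi^{\rm mat}_{\ell,n}(t)\le\Phi^{\rm poi}_{\ell,\mu_+}(t)+o(1).$$

Finally, $\Phi^{\rm walk}_{\ell,\rho}$ is the average of $\Phi^{\rm poi}_{\ell,\mu}$ over $\mu=\rho\operatorname{vol}[0,Y_{\ell+1}]$. The relative fluctuations of this volume about $\ell^k$ have order $\ell^{-1/2}$, so we may take $\rho_\pm=(1\pm\ell^{-1/3})\mu_\pm/\ell^k$. ■

### 3.2 Second Moments

Put $N=\ell+1$ and $\gamma_r(x)=x^{r-1}e^{-x}/(r-1)!$ for $x>0$, with $\gamma_r(x)=0$ otherwise. Note that $\gamma_r\le\min(1,Cr^{-1/2})$.

A set $J=\{j_1<\dots<j_b\}\subseteq[\ell]$ has *gaps* $r_i=j_{i+1}-j_i$ for $0\le i\le b$, where $j_0=0$ and $j_{b+1}=N$. Among $\ell$ uniform variables, the order statistics indexed by $J$ have the Dirichlet density

$$f_J(u_1,\dots,u_b)=\frac{N^b}{\gamma_N(N)}\prod_{i=0}^b\gamma_{r_i}\big(N(u_{i+1}-u_i)\big),\qquad u_0=0,\quad u_{b+1}=1. \tag{4}$$

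The sum of these densities over all $J$ of size $b$ is at most $\ell^b$, so $f_J\le\ell^b$. Define $v_0=1$ and

$$v_b=\mu^{-b}\sum_{|J|=|J'|=b}\Big(\int f_Jf_{J'}\Big)^k,\qquad V_k(\ell,\mu)=\sum_{b=0}^\ell v_b.$$

Write $\mathcal I_b$ for the $b$-fold integral, off the diagonals, against the compensated Poisson process [11]. Integrals of different orders are orthogonal, and $\mathbb E\,\mathcal I_b(\varphi)^2=\mu^b\|\varphi\|_2^2$ when $\varphi$ is supported on chains. Splitting the counting measure into its mean and its compensated part gives

$$W(\ell,\mu)=\sum_b\mu^{-b}\mathcal I_b(\varphi_b),\qquad \varphi_b=\sum_{|J|=b}f_J^{\otimes k}. \tag{5}$$

The $b$-th term has second moment $v_b$. Thus $\mathbb E_PW(\ell,\mu)^2=V_k(\ell,\mu)$.

In the matrix problem we have

$$\mathbb E_PW_F^2\le V_k(\ell,n-\ell). \tag{6}$$

To see this, write $W_F^2$ as an average over two independent uniform sequences $S,S'$. They contribute only if their common columns occur in the same order, say at positions $J$ and $J'$. For given $J,J'$ of size $b$, this has probability at most $(n-\ell)^{-b}$. Given the common entries $u$ of a row, the events that the row increases along $S$ and along $S'$ are independent, with probabilities $f_J(u)/\ell!$ and $f_{J'}(u)/\ell!$. Each row therefore contributes a factor $\int f_Jf_{J'}$.

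Let

$$h(r,s)=\int\gamma_r\gamma_s=\binom{r+s-2}{r-1}2^{1-r-s},\qquad R_k(u)=\sum_{r,s\le u}h(r,s)^k.$$

**Lemma 2** *(a) For fixed $k\ge3$,*

$$v_b\le C(b+1)^{1+k/2}\big(R_k(N)N^k/\mu\big)^b.$$

*Moreover, $R_3(u)\sim\log u/(4\sqrt3\,\pi)$, and $R_k(\infty)<\infty$ for $k\ge4$.*

*(b) For $k=2$ put $T=N^5/(2\mu^2)$. Then $v_b\le C(CT)^{b/2}/\Gamma(1+b/2)$, and consequently $\log V_2(\ell,\mu)\le C(1+T)$. If $N\to\infty$ and $T\to\tau\in(0,\infty)$, then for each fixed $b$,*

$$v_b\to\frac{\sqrt\pi\,(\sqrt\tau/2)^b}{\Gamma((b+1)/2)}.$$

**Proof.** We have $\gamma_r(x)\gamma_s(x)=h(r,s)\cdot2\gamma_{r+s-1}(2x)$. Substituting this into (4) and convolving gamma densities gives

$$v_b=\kappa_b^k\Big(\frac{N^k}\mu\Big)^b\sum\prod_{i=0}^bh(r_i,s_i)^k,\qquad \kappa_b=\frac{2\gamma_{2N-b-1}(2N)}{\gamma_N(N)^2}. \tag{7}$$

The sum is over pairs of compositions $(r_i),(s_i)$ of $N$ into $b+1$ positive parts. By Stirling's formula, $\kappa_b\le C\sqrt N$ for all $b$, and $\kappa_b\sim\sqrt{4\pi N}$ for fixed $b$.

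With $t=r+s$, the standard binomial estimates give

$$h(r,s)\le Ct^{-1/2}e^{-c(r-s)^2/t},\qquad h(r,s)\sim(2\pi t)^{-1/2}e^{-(r-s)^2/(2t)},$$

the second as $t\to\infty$ with $|r-s|=O(\sqrt t)$. For given $t$, the difference $r-s$ ranges over a lattice of span two. Therefore

$$\sum_{r+s=t}h(r,s)^k\sim\frac1{2\sqrt k}(2\pi t)^{-(k-1)/2}. \tag{8}$$

This proves the assertions about $R_k$.

In each term of (7), some $t_i=r_i+s_i$ is at least $2N/(b+1)$. Choose this index, bound its factor by $C((b+1)/N)^{k/2}$, and sum over the other $b$ pairs, which determine the remaining one. This proves (a).

For $k=2$, the same argument and (8) give the bound in (b), because

$$\sum_{t_1+\dots+t_b\le2N}\ \prod_it_i^{-1/2}\le\frac{(2\pi N)^{b/2}}{\Gamma(1+b/2)}.$$

For the limit, group the terms of (7) by $(t_0,\dots,t_b)$. Each group has sum at most $C_bN^{-1/2}\prod_it_i^{-1/2}$. If all $t_i\ge\alpha N$ for a fixed $\alpha>0$, the group is a Riemann sum for a convolution of Gaussians with variances $t_i/2$. Its sum is then

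$$(1+o(1))\,\frac2{\sqrt{2\pi N}}\prod_{i=0}^b(16\pi t_i)^{-1/2}.$$

By the preceding bound, the other groups are negligible as $\alpha\to0$. The Dirichlet integral gives

$$\sum_{t_0+\dots+t_b=2N}\ \prod_it_i^{-1/2}\sim\frac{(2N)^{(b-1)/2}\pi^{(b+1)/2}}{\Gamma((b+1)/2)}.$$

Substitution into (7) yields the stated limit. ■

### 3.3 Searching over the Rows

The next lemma, a truncated second moment argument, accounts for not knowing which rows are planted.

**Lemma 3** *Let $k\ge2$ be fixed.*

*(a) If $\Phi^{\rm mat}_{\ell,n}(M)\to0$, both error probabilities of Algorithm 1 tend to zero. If also $\ell=O(n^{1/k})$, it returns the planted rows w.h.p.*

*(b) If $\Phi^{\rm mat}_{\ell,n}(M)\to1$ and $\ell=O(n^{1/k})$, then $d_{TV}(P,Q)\to0$. The first hypothesis holds whenever $V_k(\ell,n-\ell)=O(1)$.*

**Proof.** By the union bound and (3), the sum of the error probabilities of Algorithm 1 is at most $\Phi^{\rm mat}_{\ell,n}(M)$.

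Now let $\ell=O(n^{1/k})$, and define $W_F$ by (1) for row sets of any size. The null expectation of $W_F$ given the rows of $F_0\subseteq F$ is $W_{F_0}$. By (6) and Lemma 2, applied with $k-1$ rows, $\mathbb E_PW_{F_0}^2\le C$ whenever $|F_0|\le k-1$. (For $|F_0|\le1$ we simply have $W_{F_0}=1$.) Hence, for distinct $k$-sets $F$ and $F'$,

$$\mathbb E_PW_FW_{F'}=\mathbb E_PW_{F\cap F'}^2\le C, \tag{9}$$

and this expectation equals one for disjoint sets.

Given that $F$ is planted, (9) shows that $\sum_{F'\ne F}W_{F'}$ has mean at most $CM$. In case (a), $W_F/M\to\infty$ in probability, so $F$ is w.h.p. the unique maximizer.

In case (b), choose $\alpha\to0$ so slowly that the planted set has $W_F\le\alpha M$ w.h.p. Put $\tilde L=M^{-1}\sum_FW_F\mathbf 1\{W_F\le\alpha M\}$. Then $\tilde L\le L$ and $\mathbb E_P\tilde L\to1$. By (9),

$$\mathbb E_P\tilde L^2\le\alpha+1+Ck^2/m\to1.$$

It follows that $\mathbb E_P|L-1|\to0$. For the last assertion, note that the mean of $W_F$ given that $F$ is planted is $\mathbb E_PW_F^2$, and use (6). ■

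## 4 A Fixed Number of Rows

### 4.1 Two Rows

For $0<t_1<\dots<t_b<1$, let $g_b(t_1,z_1,\dots,t_b,z_b)$ be the joint density at $(z_1,\dots,z_b)$ of a standard Brownian bridge at times $t_1,\dots,t_b$. Set $g_b=0$ for other times. Gaussian integration and the Dirichlet integral give

$$\|g_b\|_2^2=\frac{\sqrt\pi\,2^{-b}}{\Gamma((b+1)/2)}.$$

Let $\mathcal Z_\tau$ be the sum over $b\ge0$ of the $b$-fold Wiener–Itô integrals of $\tau^{b/4}g_b$ against white noise on $(0,1)\times\mathbb R$. By Brownian scaling, $\mathcal Z_\tau$ has the law of $\sqrt{2\pi\tau}\,\mathcal Z(\tau,0)$, where $\mathcal Z$ solves the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_{xx}\mathcal Z+\xi\mathcal Z$ with delta initial data.

**Theorem 3** *[8, Theorem 1.2(a)] For every real $p>0$, $\tau^{-1}\log\mathbb E\mathcal Z_\tau^p\to(p^3-p)/24$ as $\tau\to\infty$.*

These functions of $p$ are convex, so their derivatives at $p=1$ converge as well. Writing $d(\tau)=\mathbb E[\mathcal Z_\tau\log\mathcal Z_\tau]$, we obtain

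$$d(\tau)/\tau\to1/12. \tag{10}$$

We first treat a block of bounded signal strength, by the method of [1].

**Lemma 4** *Let $k=2$, $r\to\infty$ and $r^5/(2\mu^2)\to\tau\in(0,\infty)$. Under the null, $W(r,\mu)$ converges in law to $\mathcal Z_\tau$. Under the alternative, it converges to the size-biased law of $\mathcal Z_\tau$.*

**Proof.** Use the coordinates $t=(x+y)/2$ and $z=\sqrt{r/2}\,(x-y)$. The Poisson process then has intensity $\nu=\mu\sqrt{2/r}\to\infty$ on a domain increasing to $(0,1)\times\mathbb R$. Let $G_b$ be the density, in these coordinates, of the measure whose original density is $r^{-b}\varphi_b$. The $b$-th term of (5) becomes

$$(r^2/\nu)^{b/2}\,\nu^{-b/2}\mathcal I_b(G_b),$$

and $r^2/\nu\to\sqrt\tau$.

By Donsker's theorem for uniform order statistics, the measures with densities $G_b$ converge weakly to the measure with density $g_b$. Since $v_b=(r^2/\nu)^b\|G_b\|_2^2$, Lemma 2(b) gives $\|G_b\|_2\to\|g_b\|_2$. Hence $G_b\to g_b$ in $L^2$.

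Approximate $g_b$ in $L^2$ by linear combinations of indicators of products of disjoint bounded rectangles. For such kernels, the normalized Poisson integrals converge jointly to the Wiener–Itô integrals by the central limit theorem. The isometries extend this convergence to any finite set of terms of (5). The remaining terms are uniformly small in $L^2$ by Lemma 2(b). This proves the first claim. The second follows because $W(r,\mu)$ is bounded in $L^2$ under the null. ■

**Proposition 1** *Consider the walk problem with $k=2$. Suppose that $\ell\to\infty$, $T:=\ell/(2\rho^2)\to\infty$ and $T=O(\log\ell)$. Then $\Phi^{\rm walk}_{\ell,\rho}(e^{aT})$ tends to $0$ for fixed $a<1/12$ and to $1$ for fixed $a>1/12$.*

**Proof.** We reveal a few points of the walk, so that the likelihood ratio factors into independent blocks. We then show that revealing them changes its logarithm only slightly.

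Fix $\tau\ge3$. Put $B=\lfloor T/\tau\rfloor$, $w=\lfloor2\rho^2\rfloor$ and $i_j=\lfloor jN/B\rfloor$ for $0\le j\le B$. Then $i_j-i_{j-1}\sim\tau w$. Define

$$\Xi=(Y_{i_j})_{0<j<B},\qquad \Delta=(Y_{i_j-w},Y_{i_j+w})_{0<j<B}.$$

Let $Q'$ be the alternative with the points of $\Xi$ omitted from the configuration. Given the other walk points, $Y_{i_j}$ is uniform in the box between its two neighbors. Adding a uniform point to a homogeneous Poisson process with mean count $\mu$ changes its law by at most $\mu^{-1/2}$ in total variation. The two sides of the box are independent with density $\gamma_2$, so $d_{TV}(Q,Q')=O(B/\sqrt\rho)\to0$. We may therefore work with $Q'$.

Let $\mathcal O$ be the observation, which includes $Y_N$, and let $L'$ be its likelihood ratio for $Q'$. If $\Xi$ is observed as well, the likelihood ratio becomes $\prod_{j=1}^BW_j$. Here $W_j$ belongs to the Poisson problem in the box $[Y_{i_{j-1}},Y_{i_j}]$, with $i_j-i_{j-1}-1$ planted points.

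*The blocks.* Under $Q'$ the $W_j$ are independent. Each box has volume $(1+o(1))(\tau w)^2$ in probability. By Lemma 4, each $W_j$ therefore converges to the size-biased law of $\mathcal Z_\tau$. The convergence is uniform in $j$, because there are at most two block lengths.

We have $\mathbb E_{Q'}W_j^{-1}\le1$. Given the box, the mean of $W_j$ is the corresponding $V_2$. The logarithm of this conditional mean is bounded in $L^2$, by Lemma 2(b) and the negative moments of the gamma distribution. Markov's inequality, applied to both tails, now shows that $\log W_j$ is bounded in $L^2$ by a constant depending on $\tau$. By Chebyshev's inequality,

$$\frac1T\sum_{j=1}^B\log W_j\to\frac{d(\tau)}\tau\quad\text{in probability.} \tag{11}$$

*The revealed information.* Put $\iota=\sum_j\log W_j-\log L'$. By Bayes' formula, $\mathbb E_{Q'}e^{-\iota}\le1$, and $\mathbb E_{Q'}\iota$ is the conditional mutual information $I(\Xi;\mathcal O\mid Y_N)$. Hence

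$$\mathbb E_{Q'}|\iota|\le2+I(\Xi;\mathcal O)\le2+I(\Xi;\Delta,Y_N)+I(\Xi;\mathcal O\mid\Delta,Y_N). \tag{12}$$

The density $\gamma_r$ has differential entropy $\frac12\log r+O(1)$. Thus $\Xi$ has entropy $(B-1)(\log(\tau w)+O(1))$. Given $(\Delta,Y_N)$, its points are independent midpoints of bridges with $2w$ steps, so its conditional entropy is $(B-1)(\log w+O(1))$. The first information term on the right of (12) is therefore at most $B(\log\tau+C)$.

For the second term, call the open boxes $(Y_{i_j-w},Y_{i_j+w})$ *windows*. Given $(\Delta,Y_N)$, the configuration outside the windows is independent of the pair consisting of $\Xi$ and the configuration inside them. The mutual information is at most the mean Kullback–Leibler divergence of the inside configuration, conditioned also on $\Xi$, from any reference law that does not depend on $\Xi$. Take the Poisson law as the reference.

Given $\Xi$, each window contains two Poisson problems with $w-1$ planted points and is otherwise pure background. Suppose the box of one such problem has volume $v$. By Jensen's inequality and Lemma 2(b), its divergence is at most

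$$\log V_2(w-1,\rho v)\le C\big(1+w^5/(\rho v)^2\big).$$

Since $\mathbb Ev^{-2}=((w-1)(w-2))^{-2}$ and $w\le2\rho^2$, this has mean $O(1)$. We conclude that $\mathbb E_{Q'}|\iota|\le CB\log\tau$ for large $\ell$, with $C$ independent of $\tau$.

Together with (11), this gives, for every $\alpha>0$,

$$\limsup_{\ell\to\infty}\,Q'\left(\Big|\frac{\log L'}T-\frac{d(\tau)}\tau\Big|>\alpha\right)\le\frac{C\log\tau}{\alpha\tau}.$$

Take $\alpha=|a-1/12|/3$. By (3) and (10), for all large $\tau$ the distance of $\Phi^{\rm walk}_{\ell,\rho}(e^{aT})$ from the claimed limit is at most $C\log\tau/(\alpha\tau)+o(1)$. Let $\tau\to\infty$. ■

**Proof of Theorems 1 and 2(a) for $k=2$.** Put $T_0=\ell^5/(2n^2)$. At $\ell=\ell^*$ we have $T_0/12=2\log m\sim\log M$.

Suppose that $\ell\le(1-\varepsilon)\ell^*$. Passing to subsequences, we may assume that $T_0$ is bounded or tends to infinity. In the first case $V_2(\ell,n-\ell)=O(1)$. In the second, $T_0=O(\log\ell)$, and Lemma 1 and Proposition 1 give $\Phi^{\rm mat}_{\ell,n}(M)\to1$. In both cases Lemma 3(b) applies.

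If $\ell\ge(1+\varepsilon)\ell^*$, choose $n'\ge n$ with $\ell^5/(2n'^2)\sim24(1+\varepsilon)\log m$. Lemma 1 and Proposition 1 give $\Phi^{\rm mat}_{\ell,n}(M)\le\Phi^{\rm mat}_{\ell,n'}(M)\to0$. Apply Lemma 3(a). ■

### 4.2 Three Rows

Here the second moment gives the correct constant. To prove this we adapt the statistic of Berger and Lacoin [4] to Poisson points. Superscripts on points denote coordinates.

**Proposition 2** *Consider the walk problem with $k=3$ and $\rho\sim(1-\varepsilon)\log\ell/(4\sqrt3\,\pi)$, where $\varepsilon\in(0,1)$ is fixed. Then $\Phi^{\rm walk}_{\ell,\rho}(\ell^a)\to0$ for every fixed $a$.*

**Proof.** Put $u=\lfloor\ell^{1-\varepsilon/2}\rfloor$ and

$$g(x)=\mathbf 1\{x^1\le2u\}\sum_{r\le u}\gamma_r(x^1)\gamma_r(x^2)\gamma_r(x^3),\qquad R=\int g^2=\sum_{r\le u}\mathbb Eg(Y_r).$$

A gamma tail bound gives $R=R_3(u)-o(1)$. Hence $R/\rho\to(1-\varepsilon/2)/(1-\varepsilon)>1$. Also,

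$$g(x)\le C\sum_{r\ge1}\frac{\gamma_r(x^1)}r\le\frac C{1+|x^1|}. \tag{13}$$

Choose $q=O(\log\log\ell)$ with $(R/\rho)^{q-1}\ge\log^6\ell$. Every factor of the form $(C\log\ell)^{Cq}$ is then $\ell^{o(1)}$.

Put $B=\lceil\log^2\ell\rceil$, $H=\ell/(2B)$ and $\theta=HR^{q-1}/6$, so that $\theta\ge\ell^{1-o(1)}$. For $1\le j\le B$ let

$$D_j=\{x\in\mathbb R_+^3:\ (j-1)H<x^1\le jH,\ \ |x^2-x^1|,\,|x^3-x^1|\le\sqrt\ell\log\ell\}.$$

Let $X_j=\mathcal I_q(\psi)$, evaluated on the observed configuration with compensating intensity $\rho$, where

$$\psi(x_1,\dots,x_q)=\mathbf 1\{x_1,\dots,x_q\in D_j\}\prod_{i=1}^{q-1}g(x_{i+1}-x_i).$$

We reject the null if at least $B/2$ of the $X_j$ are at least $\theta$.

Under the null the $X_j$ are independent, and

$$\frac{\mathbb EX_j^2}{\theta^2}\le\frac{\rho^q\cdot4H\ell\log^2\ell\cdot R^{q-1}}{\theta^2}\le C(\rho/R)^{q-1}\log^5\ell\to0. \tag{14}$$

The rejection probability is thus at most $2^Bo(1)^{B/2}\le e^{-B}=o(\ell^{-a})$.

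Under the alternative we have

$$X_j=\sum_{J\subseteq[q]}\mathcal I_{q-|J|}(\psi_J).$$

The integrals now use only the background process, and $\psi_J$ is obtained by summing the variables indexed by $J$ over the planted points. The term $J=\emptyset$ is $o(\theta)$ in probability by (14).

For the other terms, let $\mathcal G$ be the following event. Every coordinate of every $Y_i$, $i\le\ell$, is within $\frac12\sqrt\ell\log\ell$ of $i$, and every unit interval contains at most $\log\ell$ of the first coordinates of these points. By Kolmogorov's inequality and Poisson tail bounds, $\mathcal G$ holds w.h.p.

*The term $J=[q]$.* Let $\zeta_i$ be the sum of $\prod_{p<q}g(Y_{i_{p+1}}-Y_{i_p})$ over all $i=i_1<\dots<i_q$ whose successive gaps are at most $u$. On $\mathcal G$, the term is at least $\sum_i\zeta_i$, where $i$ ranges over the integers in the middle third of $((j-1)H,jH]$.

Independence of increments gives $\mathbb E\zeta_i=R^{q-1}$. By (13), $\|g(Y_r)\|_2\le C/r$, so Minkowski's inequality gives $\|\zeta_i\|_2\le(C\log\ell)^q$. The variables $\zeta_i$ and $\zeta_{i'}$ are independent when $|i-i'|>qu$. Thus $\sum_i\zeta_i$ has mean $(2+o(1))\theta$ and variance at most $\ell^{2-\varepsilon/2+o(1)}=o(\theta^2)$.

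*The mixed terms.* Let $J$ be a nonempty proper subset of $[q]$. Given the walk, the second moment of its term is $\rho^{q-|J|}\int\psi_J^2$. Expanding the square produces two sequences $(x_i)$ and $(x_i')$. For $i\notin J$ the common point $x_i=x'_i$ is integrated. For $i\in J$ the two points are summed separately over the walk.

Fix $p\in J$. Since the two sequences share a point, a nonzero term requires the first coordinates of $x_p$ and $x'_p$ to differ by at most $4qu$. On $\mathcal G$ there are at most $C\ell qu\log\ell$ such pairs. Fix one, drop the restriction to $D_j$, and eliminate the other indices from both ends toward $p$.

An index outside $J$ costs at most $R$, because $\int g(x-y)g(x-y')\,dx\le R$ by the Cauchy–Schwarz inequality, and likewise with signs reversed. An index in $J$ costs at most $(C\log^2\ell)^2$, because on $\mathcal G$ the bound (13) gives

$$\sup_y\sum_{i\le\ell}g(\pm(Y_i-y))\le C\log^2\ell.$$

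The conditional second moment is therefore at most $\ell^{2-\varepsilon/2+o(1)}$. There are at most $2^q=\ell^{o(1)}$ mixed terms, so their sum is $o(\theta)$ in probability.

Thus $X_j\ge\theta$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, the test rejects w.h.p. ■

**Proof of Theorems 1 and 2(a) for $k=3$.** If $\ell\le(1-\varepsilon)\ell^*$, then

$$R_3(N)N^3/(n-\ell)\le(1-\varepsilon)^3+o(1).$$

Lemma 2(a) gives $V_3(\ell,n-\ell)=O(1)$, and Lemma 3(b) applies.

If $\ell\ge(1+\varepsilon)\ell^*$, then for large $n$,

$$n\le n':=\left\lceil\frac{\ell^3\log\ell}{4\sqrt3\,\pi(1+\varepsilon)}\right\rceil,\qquad M\le\ell^{O(1)}.$$

Lemma 1 and Proposition 2 give $\Phi^{\rm mat}_{\ell,n}(M)\le\Phi^{\rm mat}_{\ell,n'}(M)\to0$. Apply Lemma 3(a). ■

### 4.3 Four or More Rows

Fix $k\ge4$. Call a constant $\rho>0$ *detectable* if $\Phi^{\rm walk}_{\ell,\rho}(\ell^a)\to0$ as $\ell\to\infty$ for every $a$. Let $\rho_k$ be the supremum of the detectable values, and define

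$$\lambda_k=\rho_k^{-1/k}.$$

By Lemma 1, every $\rho<\rho_k$ is detectable. Sharpness follows from a dichotomy.

**Proposition 3** *If $\rho$ is not detectable, then $\Phi^{\rm walk}_{\ell,\rho}(\ell^{3k})\to1$.*

**Proof.** Suppose that $\Phi^{\rm walk}_{r,\rho}(r^{3k})\le1-\alpha$ for some $\alpha>0$ and arbitrarily large $r$. We show that $\rho$ is detectable. Fix one such $r$, sufficiently large in terms of $k$ and $\alpha$. By (3), the likelihood ratio of the walk problem with $r$ planted points exceeds $r^{3k}$ with probability at least $\alpha$ under the alternative.

Now let $\ell\to\infty$. For a box $D$, let $W(D)$ be the number of observed $r$-chains in its interior divided by the null expectation $(\rho\operatorname{vol}D)^r/(r!)^k$. Call a box with integer corners *marked* if $W(D)\ge r^{3k-1}$. Put $s=\lfloor\alpha\ell/(6r)\rfloor$. We reject the null if $[0,2\ell]^k$ contains a sequence of $s$ marked boxes in which the upper corner of each box is coordinatewise at most the lower corner of the next.

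There are at most $\binom{2\ell+2s}{2s}^k\le(Cr/\alpha)^{2ks}$ candidate sequences. Under the null, the boxes of a given sequence are marked independently, each with probability at most $r^{1-3k}$. The rejection probability is therefore at most

$$\big((Cr/\alpha)^{2k}r^{1-3k}\big)^s\le2^{-s},$$

which is exponentially small in $\ell$.

Under the alternative, let $D_j=[Y_{j(r+1)},Y_{(j+1)(r+1)}]$. Call an even $j$ with $(j+2)(r+1)\le\ell$ *good* if $W(D_j)>r^{3k}$ and all sides of $D_j$ and $D_{j+1}$ have length at least $r/2$. These events are independent and have probability at least $\alpha/2$. So w.h.p. at least $s$ indices are good, and their boxes lie in $[0,2\ell]^k$.

Round the corners of each good $D_j$ outward to integers. This loses no chains and multiplies the null expectation by at most $(1+4/r)^{kr}\le e^{4k}\le r$. The rounded boxes are therefore marked. They remain in order because the boxes $D_{j+1}$ separate them. Hence the test rejects w.h.p., and $\rho$ is detectable. ■

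**Proposition 4** *We have $c_k^{-k}<\rho_k\le R_k(\infty)$. In particular, $0<\lambda_k<c_k$.*

**Proof.** If $\rho>R_k(\infty)$, Lemma 2(a) shows that w.h.p. the null second moment of the likelihood ratio, given $Y_N$, is bounded by a constant. Then $\Phi^{\rm walk}_{\ell,\rho}(\ell)\to1$, so $\rho$ is not detectable.

For the lower bound, let $p(\rho)=1-\mathbb E\exp(-\rho\operatorname{vol}[0,Y_1])$. This function is positive and increasing. The boxes between consecutive walk points independently contain a background point with probability $p(\rho)$. Under the alternative, the cube $[0,\ell+\ell^{2/3}]^k$ therefore contains a chain of $(1+p(\rho)-o(1))\ell$ points w.h.p.

For a given number of independent uniform points, Talagrand's inequality [15, Section 7.1] states that the longest chain exceeds its median $x$ by at least $y$ with probability at most $2\exp(-y^2/(4(x+y)))$. Combine this with [6] and a Poisson tail bound on the number of points. For each $\alpha>0$, the null probability that the cube contains a chain longer than $(c_k\rho^{1/k}+\alpha)\ell$ is then $e^{-\Omega(\ell)}$.

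Thus $\rho$ is detectable whenever $c_k\rho^{1/k}<1+p(\rho)$. This holds for some $\rho>c_k^{-k}$. ■

**Proof of Theorems 1 and 2(a) for fixed $k\ge4$.** If $\ell\ge(1+\varepsilon)\ell^*$, increase $n$ to $\lceil\rho_k(1+\varepsilon)^{-k}\ell^k\rceil$. Since $M\le\ell^{O(1)}$, Lemma 1 and the definition of $\rho_k$ give $\Phi^{\rm mat}_{\ell,n}(M)\to0$. Apply Lemma 3(a).

Suppose that $\ell\le(1-\varepsilon)\ell^*$. If $\ell$ is bounded, then so is $V_k(\ell,n-\ell)$. If $\ell\to\infty$, put $n'=\lfloor\rho_k(1-\varepsilon)^{-k}\ell^k\rfloor\le n$. Since $\ell^{3k}=O(n^3)$ and $m\ge n$, we have $M\ge\ell^{3k}$ for large $n$. Lemma 1 and Proposition 3 give

$$\Phi^{\rm mat}_{\ell,n}(M)\ge\Phi^{\rm mat}_{\ell,n'}(\ell^{3k})\to1.$$

In both cases Lemma 3(b) applies. ■

## 5 A Growing Number of Rows

We now prove Theorem 1 for $k\to\infty$ with $k\le m^{1/2-\delta}$. Put

$$\Lambda=\log(m/k^2),\qquad y=\ell^*/(en^{1/k}).$$

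Then $2\delta\log n\le\Lambda\le K\log n$, and (2) reads $\ell^*\log y=\Lambda$. It follows that $y>1$, that $\ell^*\to\infty$, and that $\ell^*\le\max(e^2n^{1/k},\Lambda)=n^{o(1)}$.

### 5.1 Above the Threshold

**Proof of Theorem 1(b).** Put $s=\lceil(1+\varepsilon)\ell^*\rceil\le\ell$ and $p=1/s!$. Since $s!\ge(s/e)^s\ge y^sn^{s/k}$, we have

$$mp\,n^{s/k}\le k^2e^{-\varepsilon\Lambda}. \tag{15}$$

If $k\le e^{\varepsilon\Lambda/2}$, the null expectation of the number of $k\times s$ OPSMs is at most $(emp\,n^{s/k}/k)^k$, which tends to zero by (15). Under $Q$ such an OPSM always exists, so its presence is a successful test.

Otherwise $k\ge n^{\varepsilon\delta}$, and hence $s=O(\log n)$. Reject the null if at least $mp+k/2$ rows increase along some $s$-sequence. By (15), $mp\le k^2n^{-2\varepsilon\delta}$. Bernstein's inequality bounds the null rejection probability by $n^s\exp(-cn^{\varepsilon\delta})\to0$.

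Under $Q$, the number of rows that increase along the first $s$ planted columns is $k+\operatorname{Bin}(m-k,p)$. It has mean $mp+k(1-p)$ and standard deviation $o(k)$. The test therefore rejects w.h.p. ■

### 5.2 Below the Threshold

**Proof of Theorem 1(a).** Under $Q$, let $G$ be the conditional expectation of $L$ given the planted pair $(F,S)$ and the entries of the planted submatrix. By Jensen's inequality,

$$\mathbb E_P\sqrt L=\mathbb E_QL^{-1/2}\ge\mathbb E_QG^{-1/2}.$$

It suffices to show that $G\le1+o(1)$ in probability. Indeed, the Hellinger affinity $\mathbb E_P\sqrt L$ then tends to one, which implies $d_{TV}(P,Q)\to0$.

Write $L$ as an average over candidates $(F',S')$. After conditioning, each row of $F'\setminus F$ contributes a factor one. Each row of $F\cap F'$ contributes $\ell!$ times its conditional probability of increasing along $S'$. A given $a$-set of rows lies in $F'$ with probability at most $(k/m)^a$.

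*The case $k\ge\log n$.* Each factor is at most $\ell!$, so

$$G\le(1+k\,\ell!/m)^k\le\exp(\ell!\,e^{-\Lambda}).$$

Here $y\ge\ell^*/e^2\to\infty$, and hence $\ell^*=o(\Lambda)$. Therefore

$$\log\ell!\le(1-\varepsilon)\ell^*(\log y+2)=(1-\varepsilon+o(1))\Lambda,$$

which gives $G\le1+o(1)$.

*The case $k<\log n$.* Suppose that the common columns of $S$ and $S'$ occupy positions $J$ and $J'$. A row $i\in F\cap F'$ contributes zero if these columns occur in different orders. Otherwise it contributes $f_{J'}(U_{i,J})$, where $U_{i,J}$ denotes its planted entries at positions $J$. The vectors $U_{i,J}$, $i\in F$, are independent with density $f_J$. Candidates that share no row or no column with $(F,S)$ contribute at most one in total. Thus

$$G\le1+\sum_{\emptyset\ne F_0\subseteq F}\ \sum_{b=1}^\ell\ \sum_{|J|=|J'|=b}\Big(\frac km\Big)^{|F_0|}\Big(\frac2n\Big)^b\prod_{i\in F_0}f_{J'}(U_{i,J}). \tag{16}$$

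For any constant $a_0$, the bound $f_{J'}\le\ell^b$ shows that the terms with $|F_0|\le a_0$ sum to at most

$$\sum_{a=1}^{a_0}(k^2/m)^a\sum_{b\ge1}(2\ell^{a_0+2}/n)^b=o(1).$$

We bound the sum $G'$ of the remaining terms through a fractional moment.

Fix $\theta\in(0,1)$ so small that $e_\theta:=(1+\theta)^{1/\theta}\ge(1-\varepsilon/2)e$, and put $\beta_r=(1+\theta)\int\gamma_r^{1+\theta}$. Then $\beta_1=1$, and Young's convolution inequality gives $\beta_r\le1$. Also, $\beta_r\le Cr^{-\theta/2}$.

In (4), bound the last gamma factor by one and integrate the others freely. Since $\gamma_N(N)\ge cN^{-1/2}$, this gives

$$\int f_J^{1+\theta}\le CN(N/e_\theta)^{\theta b}\prod_{i=0}^{b-1}\beta_{r_i}.$$

If $J'$ has gaps $s_i$, Hölder's inequality and $\beta_r\le1$ yield

$$\mathbb E f_{J'}(U_{i,J})^\theta=\int f_Jf_{J'}^\theta\le CN(N/e_\theta)^{\theta b}\prod_{j=0}^{b-1}(\beta_{r_j}\beta_{s_j})^{\theta/2}. \tag{17}$$

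Choose the constant $a_0$ so large that $\sigma:=\sum_r\beta_r^{a_0\theta/2}$ is finite and $2^\theta\sigma^2\le(1+\varepsilon/4)^{\theta a_0}$. This is possible because $\sigma$ is nonincreasing in $a_0$.

A set $J$ of size $b$ is determined by its first $b$ gaps. The inequality $(\sum x_i)^\theta\le\sum x_i^\theta$, independence of the rows, and (17) therefore give

$$\mathbb E(G')^\theta\le\sum_{a=a_0+1}^k\big(CkN(k/m)^\theta\big)^a\sum_{b=1}^\ell\Big[\sigma^2(2/n)^\theta(N/e_\theta)^{\theta a}\Big]^b.$$

Since $a\le k$, we have $n^{-\theta}\le n^{-\theta a/k}$. For large $n$, the expression in square brackets is thus at most

$$\left(\frac{(1+\varepsilon/4)N}{e_\theta\,n^{1/k}}\right)^{\theta a}\le y^{\theta a},$$

because $N\le(1-\varepsilon+o(1))\ell^*$. Finally, $y^b\le e^{(1-\varepsilon)\Lambda}$ and $k/m\le e^{-\Lambda}$. Consequently

$$\mathbb E(G')^\theta\le\ell\sum_{a\ge1}\big(CkNe^{-\theta\varepsilon\Lambda}\big)^a\to0,$$

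since $k$ and $N$ are $n^{o(1)}$. So $G'\to0$ in probability, and (16) completes the proof of Theorem 1. ■

**Proof of Theorem 2(b).** Proposition 4 gives $\lambda_k<c_k<e$. Suppose that $\lambda_k\le(1-2\varepsilon)e$ for some $\varepsilon>0$ and infinitely many $k$. By Theorem 1 for fixed $k$, for each such $k$ we can choose $m=n\ge k^4$ so large that $d_{TV}(P,Q)\ge1/2$ at $\ell=\lfloor(1-\varepsilon)en^{1/k}\rfloor$. The solution of (2) exceeds $en^{1/k}$, so this sequence contradicts Theorem 1(a) for $k\to\infty$. ■

## 6 Conclusions

For $n\le m\le n^{O(1)}$, we have found the sharp detection threshold of the planted OPSM model when the number of planted rows is fixed, and when it grows but stays below $m^{1/2-\delta}$. In the second regime, the threshold is attained by finding a column sequence with unusually large support and applying a union bound. This gives an asymptotic justification for the practice in [3, 16]. In the first regime, the union bound requires wider patterns than necessary, while counting OPSMs attains the threshold in polynomial time.

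Several questions remain. We have no closed form for $\lambda_k$. We have not studied recovery of the planted columns, and our tests for growing $k$ are not claimed to run in polynomial time. Finally, the results are asymptotic, and data sets with a few dozen samples would need a finite-sample calibration of the counting statistic.
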